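\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A second-moment proof of the Bahadur representation\\ for associated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Douge's almost sure Bahadur representation for associated sequences with covariances of order $k^{-b}$. It uses only second moments, Hoeffding's covariance identity and a dyadic decomposition. The proof covers every $b>3$, in place of $b>(5+\sqrt{17})/2$, and gives the smaller remainder $n^{-3/4+1/(2b)}\log^5 n$.
\end{abstract}

\section{Introduction}

Consider a strictly stationary associated sequence $(X_n)_{n\ge1}$ whose marginal distribution function $F$ has a density $f$. Fix $0<p<1$ and write
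\[
F_n(x)=\frac1n\sum_{i=1}^n\ind_{\{X_i\le x\}},\qquad
\xi_p=\inf\{x:F(x)\ge p\},\qquad
\xi_{n,p}=\inf\{x:F_n(x)\ge p\}.
\]
The variables $U_i=F(X_i)$ are uniform on $[0,1]$. Their empirical distribution function and its centered version are
\[
E_n(t)=\frac1n\sum_{i=1}^n\ind_{\{U_i\le t\}},\qquad Y_n(t)=E_n(t)-t,\qquad 0\le t\le1 .
\]

For independent observations, Bahadur \cite{bahadur} showed that $\xi_{n,p}-\xi_p$ differs from $(p-F_n(\xi_p))/f(\xi_p)$ by at most $n^{-3/4}$ times a logarithmic factor, and Kiefer \cite{kiefer} found the exact order. Versions for dependent data are due, among others, to Sen \cite{sen}, Yoshihara \cite{yoshihara}, Wu \cite{wu} and Wendler \cite{wendler}. The associated case is the subject of Douge \cite{douge}. For covariances of order $k^{-b}$ with $b>(5+\sqrt{17})/2$, the main theorem of that paper (its Theorem 2.3) states the representation with remainder
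\begin{equation}\label{old}
O_{a.s.}\big(n^{-\frac12-\frac{\beta_b}{4}}\log^\gamma n\big),\qquad
\beta_b=\frac{b-3}{b-1},\quad \gamma>\frac{3\beta_b}{4b}+\frac1b .
\end{equation}
The argument given there, the only one we know of, draws on six quoted results. They are two covariance inequalities and two higher-moment inequalities, due to Birkel and to Shao and Yu, and the maximal inequalities of Newman and Wright and of M\'oricz.

Our purpose is to prove this theorem, in a stronger form, without any of them. Higher moments are usually needed to pay for a union bound over many short intervals. We avoid that cost by estimating the \emph{sum} of the variances over all the cells of a partition at once. An area computation gives a bound that does not depend on the number of cells (Lemma \ref{var}), and after that Chebyshev's inequality is enough.

Several ingredients have precedents. The dyadic decomposition is that of Rademacher and Menshov, and its simultaneous use in the sample size and in the interval goes back to Erd\H{o}s and Koksma \cite{ek} and Cassels \cite{cassels}. Rio \cite[Chapter 7]{rio} combines it with a variance bound summed over a partition to treat strongly mixing sequences; this is the closest model for our strategy. Under association, covariance bounds for a single interval or half-line are well known, see Yu \cite{yu} and Shao and Yu \cite[Lemma 5.1]{shao}. Our inequality (\ref{key}) is a counterpart for a whole partition, which we have not found in the literature. Summing such a bound by splitting the lags in two is standard, see for example Demichev \cite[Lemma 1]{demichev}. The final passage from the empirical process to the quantile follows Bahadur.

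Recall that association, as defined by Esary, Proschan and Walkup \cite{esary}, means that any two bounded, coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have nonnegative covariance, for every $n$. We use only the following consequence, called positive quadrant dependence \cite{lehmann}: for $k\ge1$ and $s,t\in\mathbb R$,
\begin{equation}\label{pqd}
H_k(s,t):=P(U_1\le s,\,U_{k+1}\le t)-P(U_1\le s)\,P(U_{k+1}\le t)\ge0 .
\end{equation}
Indeed, $H_k(s,t)$ is the covariance of $\ind_{\{F(X_1)>s\}}$ and $\ind_{\{F(X_{k+1})>t\}}$.

\section{Main results}

The hypotheses are those of \cite{douge}.
\begin{enumerate}
\item[(A.1)] On some neighborhood of $\xi_p$, the derivative $f'$ exists and is bounded.
\item[(A.2)] $\Cov(X_1,X_{k+1})\le b_0k^{-b}$ for every $k\ge1$, where $b_0\ge0$ and $b>0$ are constants.
\end{enumerate}
We write $Z_n=O_{a.s.}(r_n)$ when $\limsup_n|Z_n|/r_n<\infty$ almost surely. The letter $c$ stands for a constant that depends only on $b$, $b_0$ and $\|f\|_\infty$ and may vary from line to line. The cardinality, length or area of a set is written $|\cdot|$.

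\begin{theorem}\label{thm1}
Let $f$ be bounded with $f(\xi_p)>0$, and assume (A.1) and (A.2) with $b>3$. Then $F(\xi_{n,p})-p$ and $\xi_{n,p}-\xi_p$ are both $O_{a.s.}(n^{-1/2}\log^3n)$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $f$ be bounded and assume (A.2) with $b>3$. For fixed $C,\delta>0$, put $J_n=\{t\in[0,1]:|t-p|\le Cn^{-1/2}\log^\delta n\}$. Then
\[
\sup_{t\in J_n}|Y_n(t)-Y_n(p)|=O_{a.s.}\big(n^{-\frac34+\frac1{2b}}\log^{3+\delta/2}n\big).
\]
\end{theorem}

\begin{theorem}\label{thm3}
Let $f$ be bounded with $f(\xi_p)>0$, and assume (A.1) and (A.2) with $b>3$. Then
\begin{equation}\label{new}
\xi_{n,p}-\xi_p=\frac{p-F_n(\xi_p)}{f(\xi_p)}+O_{a.s.}\big(n^{-\frac34+\frac1{2b}}\log^5n\big).
\end{equation}
\end{theorem}

\begin{remark}
Since
\[
-\frac12-\frac{\beta_b}4=-\frac34+\frac1{2(b-1)}>-\frac34+\frac1{2b},
\]
the rate in (\ref{new}) is of smaller order than the rate in (\ref{old}), whatever the value of $\gamma$. So Theorem \ref{thm3} contains the main theorem of \cite{douge}, and in the same way Theorem \ref{thm2} contains \cite[Theorem 2.2]{douge}. Theorem \ref{thm1} serves only to localize the sample quantile. Its power of the logarithm is larger than that of \cite[Theorem 2.1]{douge}, which we neither need nor reprove.
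\end{remark}

\begin{remark}
The proof of Theorem 2.2 in the arXiv version of \cite{douge} requires $n^{-1/2-\beta_b/4}$ to dominate $n^{\alpha_b}$, where $\alpha_b=(4-b+2\eta)/((b+2)\beta_b)$ and $\eta>0$. This fails in part of the stated range: for $b=5$ the first exponent is $-5/8$, while $\alpha_5>-2/7$. The proof below needs no lower bound on the lengths of intervals and covers the whole range. It also allows ties among the observations.
\end{remark}

\section{Proofs of main results}

In this section $f$ is bounded and (A.2) holds with $b>3$. For each $x$, the events $\{X_i\le x\}\subset\{U_i\le F(x)\}$ both have probability $F(x)$, so they agree almost surely. Also, $H_k$ vanishes outside $(0,1)^2$. A change of variables, (\ref{pqd}) and Hoeffding's identity (Lemma \ref{hoeff}) therefore give
\begin{equation}\label{mass}
\iint H_k=\iint H_k\big(F(x),F(y)\big)f(x)f(y)\,dx\,dy
\le\|f\|_\infty^2\Cov(X_1,X_{k+1})\le c\,k^{-b}.
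\end{equation}
For a finite set $A$ of positive integers and an interval $I\subset[0,1]$, let
\[
S(A,I)=\sum_{i\in A}\big(\ind_{\{U_i\in I\}}-|I|\big).
\]
The three theorems rest on two lemmas.

\begin{lemma}\label{var}
Let $0\le t_0<\dots<t_q\le1$, $I_j=(t_{j-1},t_j]$ and $h=t_q-t_0$. Then, for every finite $A$,
\[
\sum_{j=1}^q\mathbb E\,S(A,I_j)^2\le c\,|A|\,h^{1-2/b}.
\]
\end{lemma}

\begin{proof}
Put $D=\bigcup_jI_j\times I_j$ and, for $k\ge0$, $W_k=(U_1,U_{k+1})$ and
\[
\rho_k=\sum_{j=1}^q\Cov\big(\ind_{\{U_1\in I_j\}},\ind_{\{U_{k+1}\in I_j\}}\big)=P(W_k\in D)-|D| .
\]
The quantity to be estimated is $\sum_{i,i'\in A}\rho_{|i-i'|}$. Clearly $\rho_k\le P(t_0<U_1\le t_q)=h$.

Let $k\ge1$ and $a>0$. In the inclusion--exclusion formula for a square, two of the four values of $H_k$ carry a minus sign. By (\ref{pqd}) we may drop them:
\[
P(s-a<U_1\le s,\ t-a<U_{k+1}\le t)\le a^2+H_k(s,t)+H_k(s-a,t-a).
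\]
Integrate this over $(s,t)\in D_a:=D+[0,a)^2$. By Fubini's theorem the left side becomes $\mathbb E\,|D_a\cap(W_k+[0,a)^2)|$, which is at least $a^2P(W_k\in D)$. Hence, by (\ref{mass}),
\[
P(W_k\in D)\le|D_a|+c\,a^{-2}k^{-b}.
\]
The set $D_a$ is the union of the squares $(t_{j-1},t_j+a)^2$, and each of them after the first meets its predecessor in a square of side $a$. Thus
\[
|D_a|\le\sum_{j=1}^q(|I_j|+a)^2-(q-1)a^2=|D|+2ah+a^2,
\]
and we obtain a bound free of $q$:
\begin{equation}\label{key}
\rho_k\le2ah+a^2+c\,a^{-2}k^{-b}.
\end{equation}

Let $K=h^{-2/b}\ge1$. For $k>K$, put $x=(K/k)^{b/3}<1$, so that $k^{-b}=h^2x^3$. Taking $a=x\sqrt h$ in (\ref{key}) gives $\rho_k\le c\,hx$. For $k\le K$ we use $\rho_k\le h$. Since $b>3$,
\[
\sum_{i,i'\in A}\rho_{|i-i'|}
\le c\,|A|\,h\Big(1+\int_0^\infty\min\{1,(K/y)^{b/3}\}\,dy\Big)\le c\,|A|\,hK. \qedhere
\]
\end{proof}

\begin{lemma}\label{osc}
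Let $L_m\subset[0,1]$, $m\ge1$, be nonrandom closed intervals of positive length. Almost surely, for all large $m$,
\begin{equation}\label{max}
\max_{1\le n\le2^m}\ \sup_{s,t\in L_m}n\,|Y_n(t)-Y_n(s)|\le m^3\,2^{m/2}\,|L_m|^{\frac12-\frac1b}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$, write $N=2^m$ and $L_m=[u,u+h]$, and let $M$ be the left side of (\ref{max}). For $0\le r\le m$, let $\mathcal A_r$ be the partition of $\{1,\dots,N\}$ into $2^r$ equal blocks of consecutive integers, and $\mathcal I_r$ the partition of $(u,u+h]$ into $2^r$ equal half-open intervals. Set
\[
T=\sum_{r,l=0}^m\ \sum_{A\in\mathcal A_r}\ \sum_{I\in\mathcal I_l}S(A,I)^2 .
\]
Lemma \ref{var}, applied to the innermost sum, gives $\mathbb ET\le c\,(m+1)^2Nh^{1-2/b}$.

Let $n\le N$ and let $t=u+jh/N$, $0\le j\le N$, be a grid point. By the binary expansions of $n$ and $j$, the set $\{1,\dots,n\}$ is a disjoint union of at most one block from each $\mathcal A_r$, and $(u,t]$ is a disjoint union of at most one interval from each $\mathcal I_l$. So $n(Y_n(t)-Y_n(u))=S(\{1,\dots,n\},(u,t])$ is the sum of $S(A,I)$ over at most $(m+1)^2$ distinct pairs $(A,I)$ occurring in $T$. By the Cauchy--Schwarz inequality, its absolute value is at most $(m+1)\sqrt T$.

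If $t$ lies between consecutive grid points $t'<t''$, the monotonicity of $E_n$ gives $Y_n(t')-h/N\le Y_n(t)\le Y_n(t'')+h/N$. It follows that $M\le2(m+1)\sqrt T+2h$, whence
\[
\mathbb EM^2\le c\,m^4Nh^{1-2/b}.
\]
By Chebyshev's inequality, (\ref{max}) fails with probability at most $c\,m^{-2}$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Apply Lemma \ref{osc} with $L_m=[0,1]$ and $2^{m-1}<n\le2^m$. As $Y_n(1)=0$, we get $\sup_t|Y_n(t)|=O_{a.s.}(n^{-1/2}\log^3n)$.

Since $F$ is nondecreasing, $u_n:=F(\xi_{n,p})$ is the $\lceil np\rceil$th smallest of $U_1,\dots,U_n$. Therefore $E_n(u_n-)\le p\le E_n(u_n)$, that is,
\begin{equation}\label{sand}
Y_n(u_n-)\le p-u_n\le Y_n(u_n).
\end{equation}
This gives $u_n-p=O_{a.s.}(n^{-1/2}\log^3n)$. Now $F(\xi_p)=p$, and by (A.1) we have $f\ge f(\xi_p)/2>0$ near $\xi_p$. So $|\xi_{n,p}-\xi_p|\le2|u_n-p|/f(\xi_p)$ once $u_n$ is close enough to $p$.
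\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
For $2^{m-1}<n\le2^m$, the interval $J_n$ is contained in $L_m=\{t\in[0,1]:|t-p|\le2C\,2^{-m/2}m^\delta\}$. By Lemma \ref{osc}, almost surely for all large $n$,
\[
\sup_{t\in J_n}|Y_n(t)-Y_n(p)|
\le2m^3\,2^{-m/2}\big(4C\,2^{-m/2}m^\delta\big)^{\frac12-\frac1b}
=O\big(n^{-\frac34+\frac1{2b}}\log^{3+\delta/2}n\big). \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Let $r_n=n^{-\frac34+\frac1{2b}}\log^5n$, and take $C=1$ and $\delta=4$ in Theorem \ref{thm2}. By Theorem \ref{thm1}, almost surely $u_n$ is an interior point of $J_n$ for all large $n$. Both outer terms of (\ref{sand}) are then $Y_n(p)+O_{a.s.}(r_n)$. As $Y_n(p)=F_n(\xi_p)-p$ almost surely,
\[
u_n-p=p-F_n(\xi_p)+O_{a.s.}(r_n).
\]
On the other hand, Taylor's formula, (A.1) and Theorem \ref{thm1} give
\[
u_n-p=F(\xi_{n,p})-F(\xi_p)=f(\xi_p)(\xi_{n,p}-\xi_p)+O_{a.s.}(n^{-1}\log^6n).
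\]
Equating the two expressions and dividing by $f(\xi_p)$ yields (\ref{new}).
\end{proof}

\appendix
\section{Hoeffding's identity}

The following classical formula is the only result quoted in the proofs.

\begin{lemma}[Hoeffding; see Lehmann {\cite[Lemma 2]{lehmann}}]\label{hoeff}
If $X$, $Y$ and $XY$ are integrable, then
\[
\Cov(X,Y)=\iint_{\mathbb R^2}\big[P(X\le x,\,Y\le y)-P(X\le x)\,P(Y\le y)\big]\,dx\,dy .
\]
\end{lemma}

\begin{thebibliography}{99}

\bibitem{bahadur} Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

\bibitem{cassels} Cassels, J. W. S. (1950). Some metrical theorems in Diophantine approximation III. \emph{Proc. Cambridge Philos. Soc.} 46, 219--225.

\bibitem{demichev} Demichev, V. (2015). On the invariance principle for empirical processes of associated sequences. arXiv:1509.07602.

\bibitem{douge} Douge, L. (2022). The Bahadur representation of sample quantiles for associated sequences. arXiv:2206.05995.

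\bibitem{ek} Erd\H{o}s, P. and Koksma, J. F. (1949). On the uniform distribution modulo 1 of sequences $(f(n,\theta))$. \emph{Indag. Math.} 11, 299--302.

\bibitem{esary} Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

\bibitem{kiefer} Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.

\bibitem{lehmann} Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.

\bibitem{rio} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

\bibitem{sen} Sen, P. K. (1972). On the Bahadur representation of sample quantiles for sequences of $\phi$-mixing random variables. \emph{J. Multivariate Anal.} 2, 77--95.

\bibitem{shao} Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.

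\bibitem{wendler} Wendler, M. (2011). Bahadur representation for $U$-quantiles of dependent data. \emph{J. Multivariate Anal.} 102, 1064--1079.

\bibitem{wu} Wu, W. B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. \emph{Ann. Statist.} 33, 1934--1963.

\bibitem{yoshihara} Yoshihara, K. (1995). The Bahadur representation of sample quantiles for sequences of strongly mixing random variables. \emph{Statist. Probab. Lett.} 24, 299--304.

\bibitem{yu} Yu, H. (1993). A Glivenko--Cantelli lemma and weak convergence for empirical processes of associated sequences. \emph{Probab. Theory Related Fields} 95, 357--370.

\end{thebibliography}

\end{document}
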